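\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A Short Convergence Proof for a Distributed Static State Estimator based on Gaussian Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marelli, Sui, Fu and Sun showed that the information matrices of their Belief Propagation (BP) estimator converge on any graph, at an explicit exponential rate. We give a short proof under the same assumption and with the same constants. It uses one comparison lemma, which follows from the fact that inversion reverses the order of positive definite matrices. The resulting bound is sharper and is attained. The original bound can fail at the first iteration, and we give a sharp replacement there. We also give short least-squares proofs of their two accuracy theorems, with the necessary corrections.
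\end{abstract}

\section{Introduction}

In a large network, such as a power grid or a field of sensors, estimation has to be done through exchanges between neighbours. The state may be static or dynamic, and a node may want all of it or only its own part. We consider the static problem in which each node estimates its own part.

BP~\cite{pearl} solves this problem exactly on acyclic graphs. On cyclic graphs, the classical convergence conditions for Gaussian BP are diagonal dominance~\cite{weiss} and walk-summability~\cite{walk}. For vector states and linear measurements, Du et al.~\cite{du1,du2} proved convergence of the information matrices from the monotonicity and subhomogeneity of the update, and studied its speed in the part metric. Cheng et al.~\cite{cheng} recently obtained a global geometric rate, working with the derivative of the update at its fixed point. These results require a positive definite prior at every node and coefficient matrices of full column rank. Sui et al.~\cite{sui} used the Riemannian distance, assuming full-rank self measurements and a condition on the node degrees.

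Marelli, Sui, Fu and Sun~\cite{msfs} replace such hypotheses by one local inequality, Assumption~\ref{ass} below. Their main convergence result~\cite[Theorem~1]{msfs} says that the information matrices have positive definite limits, and that the relative error at iteration $k$ is at most $\alpha\rho^{k-1}$ for explicit $\alpha$ and $\rho<1$. Theirs is the only earlier proof of this statement that we know. It uses three lemmas, the last of which expands the error through the matrix inversion lemma and a Schur complement. A further argument passes from messages to nodes.

We measure the error by a number $t$ with $(1-t)Q(k)\le Q(\infty)$. A one-line calculation then shows that each iteration replaces $t$ by $\rho t$, for messages and nodes together. Our comparison lemma is a form of the two properties used by Du et al., which also define standard interference functions~\cite{yates}. Comparing an iterate with a multiple of the fixed point is a classical device for concave operators~\cite{kras,ydu}; see also~\cite{pc}. Our contribution is to observe that, applied to the effective noise covariances, this device gives the constants of~\cite{msfs} directly.

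We also treat the other four theorems of~\cite{msfs}. Three corrections are needed, and Section~\ref{sec:ex} justifies each by a counterexample.
\begin{itemize}
\item The bound of \cite[Theorem~1]{msfs} can fail at $k=1$, and that of \cite[Theorem~4]{msfs} at cycle-free depth $1$. We prove both from $2$ onwards.
\item The bound of \cite[Theorem~5]{msfs} holds one iteration later than printed.
\item The converse half of \cite[Theorem~2]{msfs} is false under Assumption~\ref{ass} alone.
\end{itemize}

Sections~\ref{sec:pre} and~\ref{sec:form} fix the notation. Section~\ref{sec:Q} contains the whole proof of the main theorem. Section~\ref{sec:x} applies it to the estimates, and Sections~\ref{sec:accQ} and~\ref{sec:accx} deal with accuracy. Examples and conclusions follow.

\section{Preliminary for Belief Propagation}\label{sec:pre}

For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. This order is preserved by $X\mapsto C^TXC$, and is reversed by inversion of positive definite matrices. A bounded monotone sequence converges. We write $\|v\|_M^2=v^TMv$.

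A Gaussian BP message is obtained by eliminating one variable from a quadratic cost, using the standard identity
\begin{equation}\label{eq:elim}
\min_x\big\{\|x-m\|_Q^2+\|y-Cx\|_{R^{-1}}^2\big\}=\|y-Cm\|^2_{(R+CQ^{-1}C^T)^{-1}},\qquad Q,R>0.
\end{equation}
We need \eqref{eq:elim} only for the accuracy results.

\section{Problem Formulation}\label{sec:form}

Let $\G$ be a finite simple graph without isolated nodes, and let $\N_i$ be the set of neighbours of node $i$. Each edge $(i,j)$ gives two \emph{arcs}, $i\to j$ and $j\to i$. Node $i$ has an unknown vector $x_i$. The nodes and edges carry the self and joint measurements
\[
z_i=C_ix_i+v_i,\qquad z_{i,j}=z_{j,i}=C_{i,j}x_i+C_{j,i}x_j+v_{i,j}.
\]
The noises are independent centred Gaussians with covariances $R_i>0$ and $R_{i,j}=R_{j,i}>0$. A missing self measurement is represented by $C_i=0$.

Algorithm~\ref{alg} is the estimator of~\cite{msfs}. Our $Q_{i\to j}$, $h_{i\to j}$, $R_{i\to j}$ and $z_{i\to j}$ are denoted there by $Q_{i\to i,j}$, $\alpha_{i\to i,j}$, $R_{i,j\to j}$ and $z_{i,j\to j}$.

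\begin{algorithm}[ht]
\caption{The estimator of~\cite{msfs}}\label{alg}
Start from $R_{i\to j}(0)=R_{i,j}$ and $z_{i\to j}(0)=z_{i,j}$. For $k=1,2,\ldots$:
\begin{enumerate}
\item At each node $i$, set $\hat x_i(k)=Q_i^{-1}(k)h_i(k)$, where
\begin{align*}
Q_i(k)&=C_i^TR_i^{-1}C_i+\textstyle\sum_{w\in\N_i}C_{i,w}^TR_{w\to i}^{-1}(k-1)C_{i,w},\\
h_i(k)&=C_i^TR_i^{-1}z_i+\textstyle\sum_{w\in\N_i}C_{i,w}^TR_{w\to i}^{-1}(k-1)z_{w\to i}(k-1).
\end{align*}
\item On each arc $i\to j$, define $Q_{i\to j}(k)$ and $h_{i\to j}(k)$ by the same formulas without the term $w=j$, and set
\begin{align*}
R_{i\to j}(k)&=R_{i,j}+C_{i,j}Q_{i\to j}^{-1}(k)C_{i,j}^T,\\
z_{i\to j}(k)&=z_{i,j}-C_{i,j}Q_{i\to j}^{-1}(k)h_{i\to j}(k).
\end{align*}
\end{enumerate}
\end{algorithm}

\begin{ass}\label{ass}
On every arc, $\Omega_{i,j}:=Q_{i\to j}(1)>C_{i,j}^TR_{i,j}^{-1}C_{i,j}$.
\end{ass}

\begin{rem}
Equivalently, all $\Omega_{i,j}>0$ and there is $\eta\in(0,1)$ with $\|R_{i,j}^{-1/2}C_{i,j}\Omega_{i,j}^{-1/2}\|^2\le\eta$ on every arc. Since transposition preserves the operator norm, we have both
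\begin{equation}\label{eq:eta}
C_{i,j}^TR_{i,j}^{-1}C_{i,j}\le\eta\Omega_{i,j}\qquad\text{and}\qquad C_{i,j}\Omega_{i,j}^{-1}C_{i,j}^T\le\eta R_{i,j}.
\end{equation}
\end{rem}

\section{Convergence Analysis for Information Matrices}\label{sec:Q}

Below, $e$ denotes an arc, and $a$ denotes a node or an arc. Families of matrices indexed by arcs are added and compared componentwise. For a positive definite family $X=(X_e)$, put
\[
Q_i[X]=C_i^TR_i^{-1}C_i+\sum_{w\in\N_i}C_{i,w}^TX_{w\to i}^{-1}C_{i,w},
\]
and let $Q_{i\to j}[X]$ be the same sum without the term $w=j$. The kernels of these sums do not depend on $X$, so $\Omega_{i,j}>0$ gives $Q_i[X]\ge Q_{i\to j}[X]>0$. Define the family $G[X]$ by
\[
G_{i\to j}[X]=C_{i,j}Q_{i\to j}[X]^{-1}C_{i,j}^T.
\]
Write $R(k)=(R_e(k))$ and $R=R(0)$. Algorithm~\ref{alg} and \eqref{eq:eta} then say
\[
Q_a(k+1)=Q_a[R(k)],\qquad R(k+1)=R+G[R(k)],\qquad G[R]\le\eta R.
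\]

\begin{lem}\label{lem:cmp}
Let $X,Y>0$ and $0<c\le1$.
\begin{enumerate}
\item[(a)] If $X\ge cY$, then $cQ_a[X]\le Q_a[Y]$ for all nodes and arcs $a$.
\item[(b)] If $cQ_e[X]\le Q_e[Y]$ for all arcs $e$, then $G[X]\ge cG[Y]$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), compare the sums term by term, using $c\le1$ and $cX_e^{-1}\le Y_e^{-1}$. For (b), inversion gives $Q_{i\to j}[X]^{-1}\ge cQ_{i\to j}[Y]^{-1}$; multiply by $C_{i,j}$ on the left and $C_{i,j}^T$ on the right.
\end{proof}

The quantities of~\cite{msfs} are defined in terms of limits, whose existence is part of the theorem:
\begin{align*}
\Delta Q_a(k)&=Q_a^{-1/2}(\infty)Q_a(k)Q_a^{-1/2}(\infty)-I,\qquad \alpha=\max_e\|\Delta Q_e(1)\|,\\
\rho&=\max_{i\to j}\big\|R_{i\to j}^{-1/2}(\infty)C_{i,j}Q_{i\to j}^{-1}(\infty)C_{i,j}^TR_{i\to j}^{-1/2}(\infty)\big\|.
\end{align*}
Thus $\rho$ is the least number with $G[R(\infty)]\le\rho R(\infty)$.

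\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the limits $R(\infty)$ and $Q_a(\infty)$ exist and are positive definite, and $\rho\le\eta<1$. For every node $a$ and $k\ge2$, and for every arc $a$ and $k\ge1$,
\begin{equation}\label{eq:main}
0\le\Delta Q_a(k)\le\frac{\alpha\rho^{k-1}}{1+\alpha(1-\rho^{k-1})}\,I\le\alpha\rho^{k-1}I.
\end{equation}
Moreover, for every node or arc $a$ and every $k\ge1$,
\begin{equation}\label{eq:free}
0\le\Delta Q_a(k)\le\frac{\rho^k}{1-\rho^k}\,I.
\end{equation}
\end{thm}

\begin{proof}
\emph{Limits.} Since $R(1)\ge R(0)$, Lemma~\ref{lem:cmp} with $c=1$ shows inductively that $R(k)$ increases and $Q_a(k)$ decreases. Also $(1-\eta)R(k)\le R$. This is clear for $k=0$, and if it holds for $k$, the lemma with $c=1-\eta$ gives
\[
(1-\eta)R(k+1)\le(1-\eta)R+G[R]\le R.
\]
Hence $R(\infty)$ exists. By continuity, $Q_a(k)$ decreases to $Q_a[R(\infty)]>0$, and $G[R(\infty)]=R(\infty)-R\le\eta R(\infty)$. So $\Delta Q_a(k)\ge0$ and $\rho\le\eta$.

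\emph{Rate.} Suppose that $0\le t<1$ and $(1-t)Q_e(k)\le Q_e(\infty)$ on all arcs. By Lemma~\ref{lem:cmp}(b),
\begin{equation}\label{eq:key}
R(k)\ge R+(1-t)G[R(\infty)]=R(\infty)-tG[R(\infty)]\ge(1-\rho t)R(\infty).
\end{equation}
By Lemma~\ref{lem:cmp}(a), $(1-\rho t)Q_a(k+1)\le Q_a(\infty)$ on all nodes and arcs.

At $k=1$, the definition of $\alpha$ allows $t=\alpha/(1+\alpha)$. Induction gives $(1-t\rho^{k-1})Q_a(k)\le Q_a(\infty)$ in the stated range, which rearranges to \eqref{eq:main}. Alternatively, $R(0)=R(\infty)-G[R(\infty)]\ge(1-\rho)R(\infty)$, so Lemma~\ref{lem:cmp}(a) allows $t=\rho$ at $k=1$, on nodes as well as arcs. This gives \eqref{eq:free}.
\end{proof}

\begin{rem}
The first paragraph of the proof condenses Lemmas~1 and~2 of~\cite{msfs}. Line \eqref{eq:key} replaces both their Lemma~3 and the passage from arcs to nodes. Since $\rho\le\eta$, we also get $\|\Delta Q_a(k)\|\le\eta^k/(1-\eta^k)$, a bound available before the algorithm is run.
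\end{rem}

\begin{rem}\label{rem:tree}
Besides giving $\Omega_{i,j}>0$, Assumption~\ref{ass} served only to bound $R(k)$. On a tree, $R(k)$ is eventually constant, by induction from the leaves, and $\rho<1$ because $R>0$. So \eqref{eq:main} holds on every tree with all $\Omega_{i,j}>0$.
\end{rem}

\section{Convergence Analysis for the Estimates}\label{sec:x}

This section follows the route of~\cite{msfs} and is included for completeness. Stack the vectors $Q_e^{-1/2}(k)h_e(k)$ into $\tilde x(k)$. Substitution in Algorithm~\ref{alg} gives $\tilde x(k+1)=A(k)\tilde x(k)+b(k)$, where
\begin{align}
A_{i\to j,\,w\to i}(k)&=-\big[Q_{i\to j}^{-1/2}(k+1)C_{i,w}^TR_{w\to i}^{-1/2}(k)\big]\big[R_{w\to i}^{-1/2}(k)C_{w,i}Q_{w\to i}^{-1/2}(k)\big],\quad w\ne j,\label{eq:A}\\
b_{i\to j}(k)&=Q_{i\to j}^{-1/2}(k+1)\Big(C_i^TR_i^{-1}z_i+\sum_{w\in\N_i\setminus j}C_{i,w}^TR_{w\to i}^{-1}(k)z_{i,w}\Big),\nonumber
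\end{align}
and all other blocks of $A(k)$ vanish. Put $A=A(\infty)$. Let $\bar\G$ be what remains of $\G$ after repeated deletion of leaves, and let $\bar A$ be the restriction of $A$ to its arcs. Let $\bar A_i$ be the submatrix of $\bar A$ whose rows are the arcs leaving $i$ and whose columns are the arcs entering $i$. A matrix is \emph{stable} if it has no eigenvalue of modulus at least $1$.

\begin{thm}\label{thm:x}
Under Assumption~\ref{ass}, all $\hat x_i(k)$ converge if $\bar A$ is stable. Suppose that $0<\bar\rho<1$, $\rho\le\bar\rho$, and $\|\bar A_i\|^2\le\bar\rho$ at every node of degree at least three in $\bar\G$. Then $\|\hat x_i(k)-\hat x_i(\infty)\|^2=O(\bar\rho^k)$ at every node of $\G$.
\end{thm}

\begin{proof}
If $\bar A$ is stable, choose $\sigma\in(\rho,1)$ with $\|\bar A^k\|=O(\sigma^k)$. For a leaf $s$ with neighbour $p$, row $s\to p$ and column $p\to s$ of $A$ vanish. Deleting leaves in turn puts $A$ in block triangular form, with one diagonal block $\bar A$ and the others zero. Hence $\|A^k\|=O(\sigma^k)$, and $|Av|\le\sigma|v|$ in the norm $|v|=\sup_{k\ge0}\sigma^{-k}\|A^kv\|$.

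By \eqref{eq:free}, $A(k)$ and $b(k)$ are within $O(\rho^k)$ of their limits. So, for some constant $c$, the vector $\delta(k)=\tilde x(k)-(I-A)^{-1}b(\infty)$ satisfies
\[
|\delta(k+1)|\le(\sigma+c\rho^k)|\delta(k)|+c\rho^k.
\]
Since $\sum_k(\rho/\sigma)^k<\infty$, the sequence $\sigma^{-k}|\delta(k)|$ is bounded. Now $\hat x_i(k+1)$ is affine in $\tilde x(k)$, with coefficients within $O(\rho^k)$ of their limits. It therefore converges with error $O(\sigma^k)$.

For the second claim, a column permutation turns $\bar A$ into $\mathrm{diag}(\bar A_i)$. At a node of degree two, $\bar A_i$ is block antidiagonal. At $k=\infty$ the brackets in \eqref{eq:A} have norms at most $1$ and $\sqrt\rho$, so $\|\bar A_i\|^2\le\rho$ at such a node. Thus $\|\bar A\|^2\le\bar\rho$, and we may take $\sigma=\sqrt{\bar\rho}$.
\end{proof}

\begin{rem}
This gives the direct half of \cite[Theorem~2]{msfs}, and \cite[Theorem~3]{msfs}. We read the rate in the latter as that of the squared error, since its proof bounds $\bar A^T\bar A$.
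\end{rem}

\section{Accuracy Analysis on Information Matrices}\label{sec:accQ}

A maximum likelihood estimate $x^{ML}$ minimizes
\[
\Phi(x)=\sum_j\|z_j-C_jx_j\|^2_{R_j^{-1}}+\sum_{(j,w)}\|z_{j,w}-C_{j,w}x_j-C_{w,j}x_w\|^2_{R_{j,w}^{-1}}.
\]
Let $E(x)=x^TJx$ be this cost when all measurements are zero. The marginal information matrix of node $i$ is given by $v^TQ_i^{ML}v=\min\{E(x):x_i=v\}$.

Fix a node $i$, and call the distance from $i$ the \emph{depth}. Fix an integer $d$ such that the nodes of depth at most $d$ induce a tree. The largest such $d$ is the \emph{cycle-free depth} of~\cite{msfs}. The next lemma is the usual exactness of BP on trees.

\begin{lem}\label{lem:tree}
Suppose that all $\Omega_{j,w}>0$ and $1\le k\le d+1$. Then
\[
\min\{\Phi(x):x_i=v,\ x=0\text{ at depths}\ge k\}=\|v-\hat x_i(k)\|^2_{Q_i(k)}+\mathrm{const}.
\]
The corresponding minimum of $E$ is $v^TQ_i(k)v$.
\end{lem}
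\begin{proof}
See the Appendix.
\end{proof}

The reduced tree $\tilde\G$ of~\cite{msfs} keeps the nodes of depth at most $d$, with their measurements. A node $s$ of depth $d+1$ with $\nu$ neighbours of depth $d$ is split into $\nu$ leaves, one on each of these edges, each with self-noise covariance $\nu R_s$. Everything else is discarded. Tildes mark quantities computed on $\tilde\G$. Its constants $\tilde\alpha,\tilde\rho$ are defined exactly when $C_s^TR_s^{-1}C_s>0$ for all these $s$, since otherwise Algorithm~\ref{alg} inverts a singular matrix at a leaf.

\begin{thm}\label{thm:accQ}
Under Assumption~\ref{ass}, whenever $\tilde\alpha,\tilde\rho$ are defined and $2\le k\le d+1$,
\[
0\le Q_i(k)-Q_i^{ML}\le\tilde\alpha\tilde\rho^{k-1}Q_i^{ML}.
\]
\end{thm}
\begin{proof}
We have
\[
\tilde Q_i(\infty)=\tilde Q_i^{ML}\le Q_i^{ML}\le Q_i(k)=\tilde Q_i(k)\le(1+\tilde\alpha\tilde\rho^{k-1})\tilde Q_i(\infty).
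\]
The first equality is Lemma~\ref{lem:tree} on $\tilde\G$, at an iteration exceeding every depth. The next inequality holds because copying each $x_s$ to its leaves turns $x$ into a vector with $\tilde E\le E(x)$. The following two relations come from Lemma~\ref{lem:tree}: constraints cannot lower a minimum, and $E=\tilde E$ on vectors that vanish beyond depth $d$. The last inequality is Remark~\ref{rem:tree}. The chain implies both bounds.
\end{proof}

The choice $k=d$ gives \cite[Theorem~4]{msfs} for $d\ge2$.

\section{Accuracy Analysis for the Estimates}\label{sec:accx}

The proof in~\cite{msfs} uses a line graph and a formula for the inverse of a block tridiagonal matrix. We instead test the normal equations against truncations of the error, as in Caccioppoli's energy estimate for elliptic equations. Let $B_\ell$ be the set of edges $(p,j)$ with $p$ at depth $\ell-1$ and $j$ at depth $\ell$, and put
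\[
\kappa_\ell(x)=\sum_{(p,j)\in B_\ell}\|C_{j,p}x_j\|^2_{R_{p,j}^{-1}}.
\]

\begin{thm}\label{thm:accx}
Under Assumption~\ref{ass}, for $1\le k\le d+1$,
\[
\|\hat x_i(k)-x_i^{ML}\|^2_{Q_i(1)}\le\eta^{k-1}\kappa_k(x^{ML}).
\]
\end{thm}
\begin{proof}
Let $y$ minimize $\Phi$ among vectors that vanish at depths $\ge k$, and put $\xi=y-x^{ML}$. By Lemma~\ref{lem:tree}, $y_i=\hat x_i(k)$. Both $y$ and $x^{ML}$ satisfy the normal equations at depths $<k$, so $J\xi$ vanishes there.

For $0\le\ell<k$, let $u_\ell$ equal $\xi$ at depths $\le\ell$ and zero elsewhere. Then $u_\ell^TJ\xi=0$, so
\[
E(u_\ell)=-u_\ell^TJ(\xi-u_\ell)=-\sum_{(p,j)\in B_{\ell+1}}(C_{p,j}\xi_p)^TR_{p,j}^{-1}C_{j,p}\xi_j\le\sqrt{E(u_\ell)\,\kappa_{\ell+1}(\xi)}.
\]
The last step is Cauchy--Schwarz, as each $\|C_{p,j}\xi_p\|^2_{R_{p,j}^{-1}}$ is a term of $E(u_\ell)$. Hence $E(u_\ell)\le\kappa_{\ell+1}(\xi)$.

If $1\le\ell<k$, a node $j$ of depth $\ell$ has one neighbour $p$ at depth $\ell-1$ and all others at depth $\ell+1$. Its self measurement and its edges to depth $\ell+1$ contribute $\|\xi_j\|^2_{\Omega_{j,p}}$ to $E(u_\ell)$. So \eqref{eq:eta} gives $\kappa_\ell(\xi)\le\eta E(u_\ell)\le\eta\kappa_{\ell+1}(\xi)$. Therefore
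\[
\|\xi_i\|^2_{Q_i(1)}=E(u_0)\le\kappa_1(\xi)\le\eta^{k-1}\kappa_k(\xi)=\eta^{k-1}\kappa_k(x^{ML}).\qedhere
\]
\end{proof}

\begin{rem}
For $k=d+1$, the right side is the bound $\kappa\eta^d$ of \cite[Theorem~5]{msfs}. That paper also analyses the minimizer with depths $0,\ldots,d$ free, but labels its root component $\hat x_i(d)$. By Lemma~\ref{lem:tree} it is $\hat x_i(d+1)$.
\end{rem}

\section{Examples}\label{sec:ex}

Both examples have scalar states and $R_{i,j}=1$, and satisfy Assumption~\ref{ass}.

\begin{exa}[The indices need correcting]
Take the path $1$--$2$--$3$, with all coefficients equal to $1$ and $R_i=1/2$. Then $Q_{1\to2}(k)=2$ for all $k$, while $Q_{2\to1}(1)=3$ and $Q_{2\to1}(\infty)=8/3$. By symmetry, $\alpha=1/8$. But $Q_2(1)=4$ and $Q_2(\infty)=10/3$, so $\Delta Q_2(1)=1/5>\alpha$. Thus \eqref{eq:main} cannot be extended to nodes at $k=1$.

Now add a node $4$ with $C_4=1$ and $R_4=1/2$, joined to $1$ and $3$ by edges with zero coefficients. Node $2$ has cycle-free depth $1$. On its reduced tree the ratios $\tilde Q_e(1)/\tilde Q_e(\infty)$ are $1$, $9/8$ and $11/10$, so $\tilde\alpha=1/8$. Since $Q_2^{ML}=10/3$, Theorem~\ref{thm:accQ} does not extend to $k=d=1$. Also $\kappa_2=0$, although $x_2^{ML}$ depends on $z_1$ and $\hat x_2(1)$ does not. So the bound of \cite[Theorem~5]{msfs} fails at iteration $d$.
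\end{exa}

\begin{exa}[Sharpness, and convergence without stability]
Take the complete graph on four nodes, with no self measurements and $z_{i,j}=x_i-x_j+v_{i,j}$ for $i<j$. Then $R_e(k+1)=1+R_e(k)/2$, so $R_e(k)=2-2^{-k}$. Hence $\rho=1/2$, $\alpha=1$ and $\Delta Q_a(k)=1/(2^k-1)$. The sharper bound in \eqref{eq:main} and the bound \eqref{eq:free} are attained at every iteration.

Here $\bar A=A$ is the doubly stochastic matrix of the non-backtracking random walk on the arcs, so it is not stable. The walk is irreducible and has closed paths of lengths $3$ and $4$. Thus $A^kg\to0$ geometrically whenever the entries of $g$ sum to zero. This applies to $g_{w\to i}=C_{i,w}z_{i,w}$, because $g_{w\to i}=-g_{i\to w}$. The means $\mu_e(k)=h_e(k)/Q_e(k)$, with $\mu(0)=0$, obey
\[
\mu(k+1)=A(\mu(k)+g),\qquad \hat x_i(k+1)=\frac13\sum_{w\in\N_i}\big(\mu_{w\to i}(k)+g_{w\to i}\big).
\]
So the estimates converge for all measurements, contrary to the converse in \cite[Theorem~2]{msfs}. In this example $J$ is singular, which Assumption~\ref{ass} permits. We make no claim about the converse when $J>0$.
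\end{exa}

\section{Conclusion}

One comparison lemma gives the monotonicity, the boundedness and the convergence rate of the information matrices. The resulting bound improves that of~\cite{msfs} and is attained. The accuracy theorems reduce to a comparison of least-squares problems and the Cauchy--Schwarz inequality.

\appendix[Proof of Lemma~\ref{lem:tree}]

We eliminate the variables in order of decreasing depth. For $0\le m<k$, we claim that once depths $\ge k-m$ have been eliminated, they leave, up to a constant, one term
\[
\|z_{j\to p}(m)-C_{p,j}x_p\|^2_{R_{j\to p}^{-1}(m)}
\]
for each edge $(p,j)$ with $p$ at depth $k-m-1$ and $j$ at depth $k-m$. For $m=0$, this is the term of that edge in $\Phi$, with $x_j=0$.

Let $m\ge1$. Since $k-m\le d$, all neighbours of $j$ other than $p$ have depth $k-m+1$. By induction, their terms and the self measurement of $j$ add up to
\[
\|x_j-Q_{j\to p}^{-1}(m)h_{j\to p}(m)\|^2_{Q_{j\to p}(m)}+\mathrm{const}.
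\]
Adding the term of the edge $(p,j)$ and minimizing over $x_j$ with \eqref{eq:elim} proves the claim.

For $m=k-1$, these terms and the self measurement of $i$ add up to $\|v-\hat x_i(k)\|^2_{Q_i(k)}+\mathrm{const}$. When all measurements are zero, $\hat x_i(k)=0$, and taking $v=0$ shows that the constant vanishes. \qed

\begin{thebibliography}{99}
\bibitem{pearl} J. Pearl, \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{weiss} Y. Weiss and W. T. Freeman, ``Correctness of belief propagation in Gaussian graphical models of arbitrary topology,'' \emph{Neural Computation}, vol.~13, 2001.
\bibitem{walk} D. M. Malioutov, J. K. Johnson and A. S. Willsky, ``Walk-sums and belief propagation in Gaussian graphical models,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.
\bibitem{du1} J. Du, S. Ma, Y.-C. Wu, S. Kar and J. M. F. Moura, ``Convergence analysis of distributed inference with vector-valued Gaussian belief propagation,'' \emph{J. Mach. Learn. Res.}, vol.~18, no.~172, 2018.
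\bibitem{du2} J. Du, S. Ma, Y.-C. Wu, S. Kar and J. M. F. Moura, ``Convergence analysis of the information matrix in Gaussian belief propagation,'' arXiv:1704.03969, 2017.
\bibitem{cheng} Y. Cheng, T. Yates, I. Alzugaray, D. Akarca, P. A. M. Mediano and A. J. Davison, ``Hierarchy-GBP: Accelerating factor graph inference via abstraction and recovery,'' arXiv:2610.06978, 2026.
\bibitem{sui} T. Sui, D. Marelli, M. Fu and R. Lu, ``Accuracy analysis for distributed weighted least-squares estimation in finite steps and loopy networks,'' arXiv:1806.09104, 2018.
\bibitem{msfs} D. Marelli, T. Sui, M. Fu and X. Sun, ``Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation,'' arXiv:2004.01969, 2020.
\bibitem{yates} R. D. Yates, ``A framework for uplink power control in cellular radio systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, 1995.
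\bibitem{kras} M. A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}. Noordhoff, 1964.
\bibitem{ydu} Y. Du, ``Fixed points of increasing operators in ordered Banach spaces and applications,'' \emph{Applicable Analysis}, vol.~38, 1990.
\bibitem{pc} T. Piotrowski and R. L. G. Cavalcante, ``The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: implications to wireless systems,'' arXiv:2110.11055, 2021.
\end{thebibliography}

\end{document}
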